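# No Certification Procedure Is Complete for the Uniform Stability of Stochastic Lur'e Optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Daescu propose to certify uniform stability automatically, by writing a first-order optimizer as a Lur'e system and searching for a Lyapunov function with a semi-definite program (SDP). We show that no sound procedure of any kind can certify all stable optimizers in this class. We consider $\beta$-smooth, $\gamma$-strongly convex losses consisting of a ridge term and a Lipschitz convex term. From an instance of Post's correspondence problem we compute $\beta$, $\gamma$ and a single-sample stochastic Lur'e optimizer with rational coefficients. If the instance has no solution, the optimizer is $O(1/n)$-uniformly stable, independently of the dimension and the number of iterations. If it has a solution, then on one fixed two-dimensional loss the stability parameter after $n$ steps exceeds a positive constant for all large $n$. With full gradients, the optimizer converges linearly in both cases. Hence, in each dimension $d\ge2$, the optimizers with stability $O(1/n)$ do not form a recursively enumerable set, and the same holds for $O(1/\sqrt n)$ and $o(1)$. Our optimizers are plain SGD in all coordinates but one. Their memory and the condition number $\beta/\gamma$ depend on the instance.

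## 1 Introduction

An optimizer trained on a dataset $S=(z_1,\dots,z_n)$ has access only to the empirical risk $\frac1n\sum_i\ell(w,z_i)$, although it is judged on unseen data. Uniform stability controls the gap between the two. Stability proofs for momentum methods are laborious, and Li and Daescu (2026) propose delegating them to an SDP solver. We ask whether richer Lyapunov functions, richer multipliers or any other form of certificate could make this approach succeed on every stable optimizer. We first fix the setting.

### 1.1 Convexity Properties of the Losses

A strongly convex function on $\mathbb R^d$ cannot have bounded gradients. We therefore bound the gradient of the data-dependent term only, as is the case in ridge logistic regression.

**Definition 1 (Admissible Loss).** A loss is *admissible* if
$$\ell(w,z)=\phi(w,z)+\tfrac\gamma2|w|^2,$$
where every $\phi(\cdot,z)$ is convex, $(\beta-\gamma)$-smooth and $1$-Lipschitz on $\mathbb R^d$.

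Our construction has $\beta-\gamma=1$. The theorem of Baillon and Haddad (1977) then gives the sector inequality
$$|\nabla\phi(w,z)-\nabla\phi(w',z)|^2\le\langle\nabla\phi(w,z)-\nabla\phi(w',z),\,w-w'\rangle. \tag{1}$$

### 1.2 Stochastic Lur'e Optimizers

We use the feedback representation of Lessard, Recht and Packard (2016).

**Definition 2 (Stochastic Lur'e Optimizer).** Rational matrices $A,B,C$ define the optimizer
$$\zeta_0=0,\qquad w_t=C\zeta_t,\qquad \zeta_{t+1}=A\zeta_t+B\nabla\ell(w_t,z_{i_t}),$$
where $i_0,i_1,\dots$ are independent and uniform on $\{1,\dots,n\}$.

This class contains stochastic gradient descent (SGD), heavy ball and Nesterov Accelerated Gradient (NAG) with constant rational parameters, and their preconditioned versions. The matrices need not treat all coordinates alike, and we use this freedom.

### 1.3 Algorithmic (Uniform) Stability

The following notion is due to Bousquet and Elisseeff (2002).

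**Definition 3 (Stability Parameter).** For a given optimizer and given $\beta,\gamma$, let
$$\epsilon_n=\sup\ \mathbb E\,|\ell(w_T,z)-\ell(w'_T,z)|.$$
Here $w_T,w_T'$ come from runs with the same indices on datasets $S,S'$ of size $n$ that differ in one sample. The supremum is over admissible losses, $S$, $S'$, $z$ and $T$.

Hardt, Recht and Singer (2016) obtained the rate $O(1/n)$ for strongly convex SGD. Chen, Jin and Yu (2018) treated full-batch NAG on quadratics. Attia and Koren (2021) showed that full-batch NAG is exponentially unstable on general smooth convex losses, by realizing a prescribed sequence of curvatures along its trajectory. Li and Daescu (2026) state an $O(1/\sqrt n)$ bound for stochastic NAG. Further stability and contraction bounds for momentum methods appear in Lei, Wang and Yuan (2026), Fabiani (2026) and Wu (2026).

### 1.4 Lyapunov Functions and Automated Certificates

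The SDP of Li and Daescu seeks a quadratic function of the difference of two runs that decreases strictly under a sector constraint. In convergence analysis, related SDPs are exact within specified families of Lyapunov functions (Taylor, Van Scoy and Lessard, 2018; Upadhyaya et al., 2023). They have also been extended to sum-of-squares hierarchies (Tan, Varvitsiotis and Tan, 2019). One might hope for a hierarchy that eventually certifies every stable optimizer. Our main theorem excludes this.

**Theorem 4 (Main Result).** *From an instance of Post's correspondence problem one can compute rational numbers $0<\gamma<\beta$ and, for each $d\ge2$, a stochastic Lur'e optimizer on $\mathbb R^d$ with the following properties.*

1. *If the instance has no solution, then $\epsilon_n\le K/n$ for all $n$.*
2. *If the instance has a solution, then $\epsilon_n\ge c>0$ for all large $n$. This is witnessed at $T=n$ by one admissible loss that does not depend on $n$.*
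3. *In both cases, the optimizer run with full gradients converges linearly to the minimizer of every $\beta$-smooth, $\gamma$-strongly convex function.*

*The constants $K$ and $c$ depend only on the instance.*

The closest earlier result is that of Blondel and Tsitsiklis (2000): boundedness of all products of two rational matrices is undecidable. See also Blondel and Canterini (2003), the lower bounds on Lyapunov functions of Ahmadi and Jungers (2015), and the continuous-time result in arXiv:2612.44214.

The dichotomy between bounded and growing products does not by itself give either stability claim. Bounded products yield only $O(T/n)$. Every single-sample method with bounded iterates satisfies that bound, since it meets the differing sample with probability at most $T/n$. Growing products require curvatures in a particular order, which independent sampling does not supply.

Sections 2 and 3 construct an optimizer for which, when there is no solution, two runs can stay apart only by following a rigid rhythm. Section 4 couples four runs to show that no loss can sustain this rhythm. Section 5 shows that when there is a solution, a randomly restarted clock keeps the rhythm well enough to separate the runs. Section 6 draws the consequence for certificates.

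## 2 Direct Construction of the Optimizer

### 2.1 Post's Problem as a Linear Recursion

An instance consists of a finite alphabet $\Sigma_0$ and two morphisms $F_1,F_2:\Sigma_0^*\to\{1,2\}^*$. A *solution* is a nonempty word $W$ with $F_1(W)=F_2(W)$. Solvability is undecidable (Post, 1946).

We use a standard matrix encoding (cf. Paterson, 1970; Blondel and Canterini, 2003). Let $v_i$ be the integer with base-three digits $F_i(W)$, and put
$$R(W)=(1,\ v_1,\ v_2,\ v_1^2,\ v_1v_2,\ v_2^2,\ \mathbf 1\{W=\emptyset\})\in\mathbb Z^7 .$$
Appending a letter $l$ acts affinely on $v_1,v_2$, so $R(Wl)=M_lR(W)$ for an integer matrix $M_l$. There is a linear form $\Phi$ with
$$\Phi(R(W))=1-2(v_1-v_2)^2-2\cdot\mathbf 1\{W=\emptyset\}.$$
This equals $1$ on solutions and is negative on all other words.

Let $\Sigma=\Sigma_0\cup\{\#\}$. For a small $\eta>0$, let letters act on $(X,R)\in\mathbb R\times\mathbb R^7$ by
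$$l:\ (X,R)\mapsto(X,\ \eta^2M_lR),\qquad \#:\ (X,R)\mapsto\big(X+\eta^2\Phi(R),\ \eta^2X\,R(\emptyset)\big). \tag{2}$$
Start from $(1,0)$. As long as $X$ has stayed positive, $R$ is a nonnegative multiple of some $R(W)$. We obtain two facts.

- If there is no solution, $X$ cannot increase as long as it has stayed positive.
- If $W$ is a solution and $\#W$ is repeated, the values of $X$ after successive letters $\#$ satisfy $X_{i+1}=X_i+\eta^{2|W|+4}X_{i-1}$, with $X_0=X_1=1$. Thus $X_i$ is within constant factors of the $i$-th power of a number greater than $1$.

### 2.2 Encoding Letters by Time Gaps

A *label* is a pair $(l,p)\in\Sigma\times\mathbb Z_{32}$, and $p$ is its *position*. Draw an edge from $(l,p)$ to $(l',p+1)$ if $l'=l$ or $p+1\in\{0,16\}$. A walk in this graph splits into *frames* of 16 labels, each carrying one letter. The first and last frames may be incomplete.

Number the labels $1,\dots,m$ and assign to label $a$ the even offset
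$$o(a)=2\sum_{k=1}^4a^k(4m^4+1)^{k-1}.$$
For $k\le4$, a sum of $k$ offsets determines the first four power sums of the $k$ labels, and hence their multiset. Put
$$L=\max_ao(a),\qquad g=30L,\qquad N=31g+L .$$

A walk $a_0,a_1,\dots$ will be represented by the times $t_j=jg+o(a_j)$, up to translation. Let $\mathcal G_k$ be the set of numbers $kg+o(b)-o(a)$ for which there is a walk with $k$ edges from $a$ to $b$. These numbers are even and lie in $[kg-L,kg+L]$. For $1\le k\le31$ we have $a\ne b$, so the number determines $(k,a,b)$.

Let $\Lambda\ge1$ bound the entries of the $M_l$. In the proofs, $O(\cdot)$ hides a factor bounded by a universal polynomial in $N$ and $\Lambda$. We take $\eta=(N\Lambda)^{-c_0}$ for a sufficiently large universal integer $c_0$, and set
$$\rho=1-\eta,\qquad\lambda=-\log\rho,\qquad\alpha=\rho+\rho^{1-g}.$$
The letters $K,c$, with or without subscripts, denote positive constants depending only on the instance. Those without subscripts may change from line to line.

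**Lemma 5 (Simulation).** *There are computable rational numbers $\chi(k,a)=O(\eta^2)$ such that, along any walk, the recursion*
$$p_j=\sum_{k=1}^{31}\chi(k,a_j)U_{j-k},\qquad U_j=X_j+p_j,\qquad X_{j+1}=X_j+(1+\rho^g)p_j \tag{3}$$
*performs one step of (2) per frame. It starts from $(1,0)$ if $X=1$ at the start of a frame and $U=1$ throughout the preceding frame.*

**Proof.** Index the steps within each frame by $0,\dots,15$. Read $X=U_1$ and $R_i=U_{2i}-U_1$, for $1\le i\le7$, from the preceding frame. Let $(X',R')$ be the image of $(X,R)$ under the current letter, and set
$$p_0=\frac{X'-X}{1+\rho^g},\qquad p_1=0,\qquad p_{2i}=R_i',\qquad p_{2i+1}=-R'_i .$$
These are linear in the preceding frame, with coefficients $O(\eta^2)$ determined by the current label. If the frame starts at $X$, then it has $U_1=X'$ and $U_{2i}=X'+R_i'$, and it ends at $X'$. ∎

### 2.3 The Update Rules

Define a kernel on $\{1,\dots,N\}$ by
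$$\theta^{\rm sim}\big(kg+o(b)-o(a)\big)=(-1)^k\rho^{\,o(b)-o(a)}\chi(k,b)$$
on $\mathcal G_1\cup\dots\cup\mathcal G_{31}$, and by zero elsewhere. To penalize time patterns that do not represent walks, let
$$\pi_0(k)=(29L-k)_+,\qquad\pi_1=\mathbf 1_{[29L,58L)\setminus\mathcal G_1},\qquad\pi_2=\mathbf 1_{[87L,93L]\setminus\mathcal G_3}-\mathbf 1_{[58L,62L]\setminus\mathcal G_2},$$
$$\pi=20g^3\pi_0+14L\pi_1+2L\pi_2,\qquad\theta=\eta\pi+\theta^{\rm sim}.$$
The function $\pi$ vanishes on every $\mathcal G_k$. All kernels are zero beyond $N$. Set
$$\frac1\gamma=\frac\alpha\eta-\sum_k\theta(k),\qquad\beta=1+\gamma,$$
so that $\eta/3\le\gamma\le\eta$.

Write $w_t=(y_t,q_t)\in\mathbb R\times\mathbb R^{d-1}$ and $\nabla\phi(w_t,z_{i_t})=(u_t,r_t)$. The optimizer is
$$y_t=x_t+\sum_{k=1}^N\theta(k)u_{t-k},\qquad x_{t+1}=\rho x_t-\alpha u_t, \tag{4}$$
$$q_{t+1}=(q_t-r_t)/\beta . \tag{5}$$
Rule (5) is SGD with step size $1/\beta$. Rule (4) is a gradient step with a small look-ahead formed from past gradients. Since $\nabla\phi=\nabla\ell-\gamma w$, this is an optimizer in the sense of Definition 2. Its state is $(\xi_t,q_t)$, where $\xi_t=(x_t,u_{t-1},\dots,u_{t-N})$.

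### 2.4 Switching Between Extreme Curvatures

We first study (4) with inputs $u_t=\delta_ty_t$, where $\delta_t\in\{0,1\}$. We call this the *switched system*. A time with $\delta_t=1$ is a *flip*. Let
$$h_t=\max_{1\le k\le N}(1+1/N)^{-k}|u_{t-k}|.$$
Then $|u_{t-k}|\le3h_t$ for $k\le N$, and $h_{t+1}\le\frac N{N+1}\max(h_t,|u_t|)$.

Call a state *tame* if $x\ne0$ and $h\le2|x|$. From a tame state, $|u_t|\le2|x_t|$ and $|x_{t+1}/x_t|=1+O(\eta)$. Thus the switched system preserves tameness.

Let $t_1<\dots<t_J$ be the flips in $[0,T)$, and put
$$\omega_j=y_{t_j}/x_{t_j}-1,\qquad\Gamma_j=\log\big(1+(1+\rho^g)\omega_j\big).$$
The $j$-th flip multiplies $x$ by $-\rho^{1-g}e^{\Gamma_j}$, and every other step multiplies it by $\rho$. Hence
$$\log|x_T/x_0|=\lambda(gJ-T)+\sum_j\Gamma_j. \tag{6}$$

**Lemma 6 (Forgetting).** *Use the kernel $\theta'=\theta$ or $\theta'=\theta^{\rm sim}$. Replacing one tame initial state by another changes $\sum_j\Gamma_j$ by $O(\|\theta'\|_1)$, uniformly in $\delta$ and $T$.*

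**Proof.** Tameness gives $|\omega_j|\le6\|\theta'\|_1$. For $j>N$, and for all $j$ if the initial history is zero,
$$\omega_j=\sum_{i<j}\theta'(t_j-t_i)(-1)^{j-i}\rho^{\,g(j-i)-(t_j-t_i)}(1+\omega_i)\,e^{-\Gamma_i-\dots-\Gamma_{j-1}}. \tag{7}$$
The right side depends on the previous $N$ values of $\omega$. Its Lipschitz constant in the maximum norm is $O(\eta)\le\frac12$. The differences between two solutions therefore halve every $N$ flips, and their sum is $O(\|\theta'\|_1)$. ∎

We classify the gaps $t_{j+1}-t_j$ as follows.

- A gap is *legal* if it lies in $\mathcal G_1$.
- It is *short* if it is below $29L$, and *long* if it is at least $58L$.
- Any other gap is *medium*.
- A legal gap is *misplaced* if, for $k=2$ or $k=3$, it ends a sequence of $k$ consecutive legal gaps whose sum is not in $\mathcal G_k$.

Short, medium, long and misplaced gaps are *defects*. Let their numbers be $k_{\rm sh},k_{\rm med},k_{\rm lg},k_{\rm mis}$, with total $\operatorname{def}(\delta)$. Cutting at the defects divides the flips into at most $\operatorname{def}(\delta)+1$ *blocks*.

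**Lemma 7 (Cost of Defects).** *Every block represents a walk, either forward or backward in time. Moreover,*
$$gJ-T+2\sum_{i<j}(-1)^{j-i}\pi(t_j-t_i)\le2g-\operatorname{def}(\delta). \tag{8}$$

**Proof.** Each legal gap determines an edge. Suppose consecutive gaps in a block determine $a\to b$ and $a'\to b'$. Their sum lies in $\mathcal G_2$, so $\{b,b',e\}=\{a,a',e'\}$ as multisets for some labels $e,e'$. Thus $b=a'$ (forward) or $b'=a$ (backward). The positions prevent both from holding.

Suppose the direction changes within three consecutive edges. Then either two tails share a position held by none of the three heads, or the same holds with heads and tails exchanged. Membership of the sum in $\mathcal G_3$ says that the multisets of heads and tails agree after one label is added to each. This is a contradiction, which proves the first claim.

For (8), assume $J\ge1$ and write $[f]=\sum_{i<j}(-1)^{j-i}f(t_j-t_i)$. The number $\pi_0(t_j-t_i)$ counts the windows of $29L$ consecutive integers containing both flips. A window containing $k$ flips contributes $-\lfloor k/2\rfloor$ to $[\pi_0]$. Using the windows that start at the left end of a short gap gives
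$$[\pi_0]\le-k_{\rm sh}.$$

At most $16g^2k_{\rm sh}$ pairs at distance below $4g$ enclose a short gap. Among the other pairs, $\pi_1$ detects exactly the medium gaps, and $\pi_2$ detects only pairs with $j-i\le3$. Each medium or long gap is enclosed by at most six of the latter pairs. A pair enclosing only legal gaps contributes $-1$ to $[\pi_2]$ if $j-i\in\{2,3\}$ and its distance is outside $\mathcal G_{j-i}$. Otherwise it contributes zero. Therefore
$$[\pi_1]\le16g^2k_{\rm sh}-k_{\rm med},\qquad[\pi_2]\le16g^2k_{\rm sh}+6(k_{\rm med}+k_{\rm lg})-k_{\rm mis}.$$

Finally, $gJ-T\le g+\sum_j\big(g-(t_{j+1}-t_j)\big)$. Within a block the sum telescopes to at most $L$, so
$$gJ-T\le31L+31Lk_{\rm sh}+2L(k_{\rm med}+k_{\rm mis})-27Lk_{\rm lg}.$$
Now combine the four bounds. The coefficients of $k_{\rm med},k_{\rm lg},k_{\rm mis}$ are $-2L,-3L,-2L$. The coefficient of $k_{\rm sh}$ is $31L+512g^2L-40g^3\le-1$. ∎

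**Theorem 8 (Growth of the Switched System).** *Let the initial state be tame.*

1. *If the instance has no solution, then for all $\delta$ and $T$,*
$$\log|x_T/x_0|\le O(\eta)-\tfrac\eta2\operatorname{def}(\delta).$$
2. *If it has a solution, there are a periodic sequence $\delta^*$ and $a_*>0$ such that every contiguous piece of $\delta^*$ of length $T$ gives $\log|x_T/x_0|\ge a_*T-K$.*

**Proof.** Suppose first that the flips and the history represent a forward walk. Then $\pi$ contributes nothing at the flips. Substituting
$$x_{t_j}=(-1)^j\rho^{\,o(a_j)}X_j,\qquad u_{t_j}=(-1)^j\rho^{\,o(a_j)}U_j$$
turns (4) into (3), with $X_{j+1}=e^{\Gamma_j}X_j$. The initial state of Lemma 5 is tame, so $X$ stays positive.

For a solution $W$, let $\delta^*$ represent the periodic walk spelling $\#W\#W\cdots$. By Section 2.1, along this trajectory $\log|x_t|-a_*t$ is bounded for some $a_*>0$. Lemma 6 gives part 2.

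Now suppose there is no solution. We claim that with kernel $\theta^{\rm sim}$, flips representing a walk in either direction satisfy
$$\sum_j\Gamma_j\le O(\eta^2) \tag{9}$$
from every tame state.

For a forward walk, discard the incomplete frames at a cost of $O(\eta^2)$. By Lemma 6, passing to the initial state of Lemma 5 costs another $O(\eta^2)$. The remaining sum is $\log X\le0$, by Section 2.1.

For a backward walk, pass to $x_0=1$ with zero history. Expanding (4) gives
$$x_T=\rho^T-\alpha\sum_{s_1<\dots<s_k}\rho^{s_1}\rho^{T-1-s_k}\prod_{i<k}\Big(\theta^{\rm sim}(s_{i+1}-s_i)-\alpha\rho^{s_{i+1}-s_i-1}\Big),$$
where the sum is over nonempty sets of flips. This expression is invariant under $t\mapsto T-1-t$. By (6), the forward case proves (9).

For general $\delta$ and kernel $\theta$, Lemma 6 lets us assume zero initial history at a cost of $O(\eta)$. By (7),
$$\Gamma_j=2\lambda\sum_{i<j}(-1)^{j-i}\pi(t_j-t_i)+O(\eta^2).$$
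Use this estimate for the first 32 flips of each block. At any later flip of the block, all flips in the preceding $N$ steps belong to that block. Hence $\pi$ contributes nothing there, and (9) bounds the total over these later flips. Equations (6) and (8) yield
$$\log|x_T/x_0|\le O(\eta)+\lambda\big(2g-\operatorname{def}(\delta)\big)+O(\eta^2)\big(\operatorname{def}(\delta)+1\big).$$
This proves part 1. ∎

## 3 Direct Construction of a Lyapunov Function

Throughout Sections 3 and 4, the instance has no solution.

A *difference path* is a sequence $\Delta_t=(\xi_t,q_t)$ obeying (4) and (5) with any inputs $(u_t,r_t)$ such that
$$\sigma_t+\sigma_t'\le0,\qquad\text{where}\quad\sigma_t=4u_t(u_t-y_t),\quad\sigma'_t=4\langle r_t,r_t-q_t\rangle .$$
By (1), the difference of two runs receiving the same samples is a difference path. Put
$$|\Delta_t|=|x_t|+h_t+|q_t|,\qquad\bar h_t=(h_t-|y_t|)_+ .$$

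**Theorem 9 (Lyapunov Bound on Difference Paths).** *Every difference path, in every dimension, satisfies*
$$\sup_t|\Delta_t|^2+\sum_t\big(|\sigma_t|+\bar h_t^2+|q_t|^2\big)\le K|\Delta_0|^2 .$$

**Proof.** Following Rota and Strang (1960), let $\mathcal V(\xi)$ be the supremum of $|x_T|$ over all $T\ge0$ and all switched trajectories starting at $\xi$. For fixed $\delta$ and $T$, the value $x_T$ is linear in $\xi$. Its coefficient on $x_0$ has modulus at most $1+O(\eta)$, by Theorem 8.

Next compare the state having $x_0=1$ and zero history with the state obtained by setting one history entry to $1$. Both are tame, and they give values $x_T$ of the same sign. By Lemma 6, the coefficient on that entry is $O(\eta)$. Thus $\mathcal V$ is a seminorm with
$$|x|\le\mathcal V(\xi)\le|x|+O(\eta)(|x|+h). \tag{10}$$

*One step with an arbitrary input.* Let $\mathcal V^+(u)$ be the value of $\mathcal V$ after the input $u$. This function is convex and $(2+O(\eta))$-Lipschitz. It is at most $\mathcal V=\mathcal V(\xi)$ at $u=0$ and at $u=y$. By (10), there is $b=O(\eta)(|y|+h)$ with
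$$\big|\mathcal V-|y|\big|\le b,\qquad\mathcal V^+(y/2)\le b.$$
Let $e=\big||y-2u|-|y|\big|$, which is twice the distance from $u$ to $\{0,y\}$. Since $\sigma=|y-2u|^2-y^2$, we have $e^2\le|\sigma|$ and $e|y|\le|\sigma|$. There are three cases.

$\boxed{\sigma\ge0}$ Here $\mathcal V^+\le\mathcal V+(1+O(\eta))e$ and $\sigma=2|y|e+e^2$. Hence $(\mathcal V^+)^2-\mathcal V^2\le(1+O(\eta))(\sigma+2be)$.

$\boxed{\sigma<0,\ |y|\le2b}$ The input lies between $0$ and $y$. Convexity gives $(\mathcal V^+)^2-\mathcal V^2\le0\le\sigma+4be$.

$\boxed{\sigma<0,\ |y|>2b}$ Put $s=e/|y|\in(0,1]$. Convexity gives $\mathcal V^+\le(1-s)\mathcal V+sb$. Since $\sigma=-s(2-s)y^2$,
$$(\mathcal V^+)^2-\mathcal V^2\le-s(2-s)\mathcal V^2+2s\mathcal Vb+sb^2\le\sigma+8be .$$

In all cases,
$$\mathcal V(\xi_{t+1})^2-\mathcal V(\xi_t)^2\le\sigma_t+O(\eta)\big(|\sigma_t|+\bar h_te_t\big). \tag{11}$$

*The history term.* From (4) and $|u_t|\le|y_t|+e_t$ we get
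$$|y_{t+1}|\ge|y_t|-2e_t-O(\eta)(|y_t|+\bar h_t),\qquad h_{t+1}\le\tfrac N{N+1}(|y_t|+\bar h_t+e_t).$$
Hence $\bar h_{t+1}\le(1-\frac1{4N})\bar h_t+3e_t$, and so
$$\sum_{t\le T}\bar h_t^2\le O(1)\Big(h_0^2+\sum_{t<T}|\sigma_t|\Big). \tag{12}$$
Summing (11) now gives, for some $\mu$ with $\eta\le\mu=O(\eta)$,
$$\mathcal V(\xi_T)^2\le\mathcal V(\xi_0)^2+h_0^2+\sum_{t<T}(\sigma_t+\mu|\sigma_t|). \tag{13}$$

*The remaining coordinates.* By (5),
$$-\sigma_t'=2|q_t|^2-2|r_t|^2-2\beta^2|q_{t+1}|^2.$$
Young's inequality gives $2\mu|\sigma_t'|\le2|r_t|^2+16\mu^2|q_t|^2$. The map $s\mapsto s+2\mu|s|$ is increasing, and $\sigma_t\le-\sigma_t'$. Therefore
$$\sigma_t+2\mu|\sigma_t|\le(2+16\mu^2)|q_t|^2-2\beta^2|q_{t+1}|^2 .$$
We have $16\mu^2\le\gamma$ and $2\beta^2\ge2+4\gamma$. Substitution in (13) yields
$$\mathcal V(\xi_T)^2+\mu\sum_{t<T}|\sigma_t|+\gamma\sum_{t=1}^T|q_t|^2\le K|\Delta_0|^2 .$$
Together with (10), (12) and $h_T\le|x_T|+O(\eta)h_T+\bar h_T$, this proves the theorem. ∎

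Let $\|\Delta\|$ be the supremum of $|\Delta_T|$ over all $T\ge0$ and all difference paths starting at $\Delta$. Then $|\Delta|\le\|\Delta\|\le K|\Delta|$, and $\|\Delta_t\|$ is non-increasing along every difference path.

**Remark.** No Lyapunov function comparable to $|\Delta|^2$ contracts strictly along all difference paths. Indeed, a walk that never uses $\#$ keeps $X=1$ forever. The decay proved next must therefore use the fact that samples are drawn independently from a fixed dataset.

## 4 Uniform Stability via the Constructed Lyapunov Function

On a difference path, call $t$ a *flip* if $|u_t|>|y_t|/2$.

**Lemma 10 (Rigidity).** *There are $c_1>0$ and integers $K_0,K_1$ with the following property. Suppose a difference path has $\|\Delta_0\|=\nu>0$ and $\|\Delta_M\|\ge\nu/2$. Then there is a set of at most $K_1$ exceptional times such that every interval $I\subset[0,M)$ avoiding them is regular, meaning that:*

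- *$|y_t|\ge c_1\nu$ throughout $I$;*
- *all flips in $I$ have the same parity;*
- *any $K_0$ consecutive times in $I$ contain a flip.*

**Proof.** For $t\le M$ we have $c\nu\le|\Delta_t|\le\nu$, and $|\Delta_t|\le3(|y_t|+\bar h_t+|q_t|)$. By Theorem 9, at all but boundedly many times,
$$|y_t|\ge c_1\nu,\qquad\bar h_t\le|y_t|/2.$$
At these times $|x_t|\ge\frac34|y_t|$ and $\xi_t$ is tame. Declare the other times exceptional.

By Theorem 9 again, adding boundedly many exceptional times ensures that $\sum|\sigma_t|\le c_1^2\nu^2/3$ on each remaining interval. On such an interval, let $\delta_t$ indicate the flips. The definition of $\sigma_t$ gives
$$\sum|u_t-\delta_ty_t|\le\sum\frac{|\sigma_t|}{2|y_t|}\le\frac{c_1\nu}6 .$$
Run the switched system with this $\delta$ from the first state of the interval. By linearity and (10), its $x$-coordinate differs from $x_t$ by at most $3\sum|u_t-\delta_ty_t|\le c_1\nu/2$. Its modulus therefore stays in $[c_1\nu/4,K\nu]$ throughout the interval.

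Theorem 8 now bounds the number of defects. Stretches without flips have bounded length, because each of their steps multiplies $x$ by $\rho$. Finally, declare exceptional the endpoints of the defects and the last time of each interval. All remaining gaps are legal, and hence even. ∎

Fix an admissible loss and a dataset $S$. Let $\mathcal B$ be the set of states reachable from zero using arbitrary samples. It is forward invariant. It is also bounded, since its states have $|x|\le\alpha/\eta$, $h\le1$ and $|q|\le1/\gamma$. Define
$$D(t)=\sup\ \mathbb E\|\Delta_t\|^2,$$
where the supremum is over two initial states in $\mathcal B$, both run on $S$ with the same random indices. The function $D$ is non-increasing, and $D(0)\le K$.

**Lemma 11 (Four-Run Coupling).** *There are an integer $K_2$ and constants $K_3>0$, $c_2\in(0,1)$ such that, for all $s\ge0$ and $t\ge K_0$,*
$$D(s+K_2t)\le(1-c_2)D(s)+K_3D(t)/t .$$

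**Proof.** Put $K_2=400K_1$ and $M=K_2t$. By the Markov property, it suffices to show that any two states of $\mathcal B$ with $\|\Delta_0\|=\nu>0$ satisfy
$$\mathbb E\|\Delta_M\|^2\le(1-c_2)\nu^2+K_3D(t)/t .$$
If $\mathbb P(\|\Delta_M\|<\nu/2)\ge0.01$, this holds with $c_2=3/400$. Assume otherwise. We show that $\nu^2\le K_3D(t)/t$, which suffices because $\|\Delta_M\|\le\nu$.

Divide $[0,M)$ into $100K_1$ intervals of length $4t$. Whenever $\|\Delta_M\|\ge\nu/2$, at most $K_1$ of them fail to be regular. Thus some fixed interval $I=[a,a+4t)$ is regular with probability at least $0.98$.

Take two copies of the *pair* of runs, and an independent fair bit $\iota$. Run the first pair for $a+t$ steps and the second for $a+t+\iota$ steps, using independent indices for the two pairs. From then on, give all four runs the same fresh indices, and number these common steps $j=0,1,\dots$.

Each pair on its own has the original law. The first flip of each pair in $[a,a+t)$, taken to be $a$ if there is none, is independent of $\iota$. The bit $\iota$ shifts the parity of the second pair relative to the first. Hence, with probability at least $0.5-0.04$, both pairs are regular on $I$ and their flips occur at opposite parities of $j$.

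On this event, there are at least $t/(2K_0)$ steps $j\in[t,2t)$ at which the first pair flips and the second does not. Write $v=y-u$, and use superscripts for the differences within the two pairs. At each such step,
$$|u^{(1)}v^{(2)}|\ge c_1^2\nu^2/4. \tag{14}$$

We bound the left side through the six differences among the four runs. Let $Q(u,v)=uv$, so that $Q=-\sigma/4$ on any difference. Let $P_1,P_1',P_2,P_2'$ be the values of $(u,v)$ in the four runs. Polarization gives
$$u^{(1)}v^{(2)}+u^{(2)}v^{(1)}=Q(P_1-P_2')+Q(P_1'-P_2)-Q(P_1-P_2)-Q(P_1'-P_2').$$
The product of the two terms on the left is $Q(P_1-P_1')\,Q(P_2-P_2')$. For real numbers, $|b|\le|b+b'|+\sqrt{|bb'|}$. Consequently,
$$|u^{(1)}v^{(2)}|\le\frac14\sum_{\text{six differences}}|\sigma|. \tag{15}$$

At $j=0$ all four states lie in $\mathcal B$, and from then on all six differences are difference paths. Apply Theorem 9 to each of them starting at $j=t$. By the definition of $D$, this gives $\mathbb E\sum_{j\ge t}|\sigma_j|\le KD(t)$. Combining it with (14) and (15) yields $t\nu^2\le K_3D(t)$. ∎

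**Theorem 12 (Uniform Stability).** *If the instance has no solution, then $\epsilon_n\le K/n$ in every dimension.*

**Proof.** Iterating Lemma 11 from $s=t$ gives
$$D\big((1+jK_2)t\big)\le\Big((1-c_2)^j+\frac{K_3}{c_2t}\Big)D(t).$$
Fix $j$ so that $(1-c_2)^j\le\frac12b^{-3}$, where $b=1+jK_2$. Then $D(bt)\le b^{-3}D(t)$ for all $t\ge K$. By monotonicity, $D(t)\le K(1+t)^{-3}$.

For $0\le s\le T$, consider the run that uses $S'$ before step $s$ and $S$ from step $s$ on. Give all these runs the same indices. Runs $s$ and $s+1$ coincide unless step $s$ selects the differing sample, which has probability $1/n$. On that event, their states at time $s+1$ lie in $\mathcal B$, and both continue on $S$ with fresh indices. Therefore
$$\mathbb E|w_T-w_T'|\le\frac Kn\sum_{s=0}^{T-1}\sqrt{D(T-s-1)}\le\frac Kn .$$
All iterates lie in a ball of radius $K$, on which every admissible loss is $(1+\gamma K)$-Lipschitz. ∎

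## 5 Instability When a Solution Exists

**Theorem 13 (Instability After $n$ Steps).** *Suppose the instance has a solution and $d\ge2$. There are an admissible loss and a test point $z$ such that, for every large $n$, some datasets differing in one sample satisfy*
$$\mathbb E\big[\ell(w'_n,z)-\ell(w_n,z)\big]\ge c .$$

**Proof.** Our functions $\phi$ depend only on the first two coordinates. The others stay at zero, so take $d=2$. The second coordinate will be a clock that plays the sequence $\delta^*$ of Theorem 8. We choose its length $M\ge2$ and a reset probability $p$ at the end.

*The loss.* For $0\le k\le M$, put
$$q^{(k)}=\tfrac14(1-2^{-k}),\qquad s_k=\beta q^{(\min(k+1,M))},\qquad r^{(k)}=q^{(k)}-s_k .$$
For $k<M$, the number $r^{(k)}$ is the derivative at $s_k$ of the strictly convex parabola $P(s)=(\frac2\beta-1)\frac{s^2}2-\frac s4$. Also $s_M=s_{M-1}$ and $r^{(M)}>r^{(M-1)}$. Hence the lines
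$$L_k(s)=P(s_k)+r^{(k)}(s-s_k)$$
satisfy $L_{k'}(s_k)<L_k(s_k)$ whenever $s_{k'}\ne s_k$.

Let $b_k=\delta_k^*$ for $k\le M-2$, and let $b_{M-1}=b_M=0$. Define
$$\psi(v,s)=\max_k\{L_k(s)+\nu b_k|v|\}.$$
Choose $\nu\in(0,\frac14]$ so small that the $k$-th term attains the maximum at $(v,s_k)$ whenever $|v|\le1$. The function $\psi$ is convex and $1$-Lipschitz.

Let $\phi(w,\mathrm{tick})=\min_{w'}\{\psi(w')+\frac12|w-w'|^2\}$. This envelope is convex, $1$-smooth and $1$-Lipschitz, and its gradient at $w'+G$ is $G$ whenever $G\in\partial\psi(w')$ (Moreau, 1965). Thus, for $|y|\le1$,
$$\nabla\phi\big((y,q^{(k)}),\mathrm{tick}\big)=\big(b_k\operatorname{clip}(y),\ r^{(k)}\big),$$
where $\operatorname{clip}$ is the projection onto $[-\nu,\nu]$.

Let $H$ be the Huber function equal to $s^2/2$ on $[-\frac12,\frac12]$ and affine on either side. Add three more samples:
$$\phi(w,\mathrm{reset})=H(q),\qquad\phi(w,\mathrm{kick})=H(q)-\tfrac\nu2y,\qquad\phi(w,\mathrm{test})=H(y).$$
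By (5), a tick moves the clock from $q^{(k)}$ to $q^{(\min(k+1,M))}$. A reset or a kick moves it to $q^{(0)}=0$.

*The datasets.* The $n-1$ common samples consist of $\lceil p(n-1)\rceil$ resets and otherwise ticks. For large $n$, the fraction of resets among them lies in $[p,2p]$. The last sample is a reset in $S$ and a kick in $S'$. On $S$, the first coordinate stays at zero.

The two runs have identical clocks. To check this, note that $|u_t|\le\nu$ always, so $|y_t|\le\nu(\alpha/\eta+\|\theta\|_1)$. We take $\nu$ small enough that this is at most $1$. Then the gradient formula applies at every step, and the difference of test losses at time $n$ is at least $H(y_n')\ge0$.

With probability $(1-1/n)^{n-1}\ge1/e$, the kick is drawn exactly once in $n$ steps. Condition on this event and on the time of the kick. We follow the run on $S'$ and drop the primes.

*Clipping keeps the state tame.* Put $\bar\alpha=\alpha-\rho+\|\theta\|_1=1+O(\eta)$. The kick produces $x=\alpha\nu/2\in[\nu/2,\bar\alpha\nu]$. We always have $|y_t-x_t|\le\|\theta\|_1\nu$. Each later step preserves $|x|\le\bar\alpha\nu$, as the three cases show.

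- If $u_t=0$, then $x_{t+1}=\rho x_t$.
- If $u_t=y_t$ with $|y_t|\le\nu$, then $x_{t+1}=(\rho-\alpha)y_t-\rho(y_t-x_t)$.
- If the input is clipped, then $|x_{t+1}|=\alpha\nu-\rho|x_t|\in[\nu/2,\bar\alpha\nu]$.

After the kick or a clipped step, we thus have $|x|\ge\nu/2$ and $h\le\nu$, so the state is tame. After the last such step, the run follows the switched system exactly. Let $m$ be the number of steps remaining until time $n$.

*The clock is usually correct.* Call a step *good* if it is a tick taken at clock value $k\le M-2$, and *bad* otherwise. Consecutive good steps follow a contiguous piece of $\delta^*$, and bad steps multiply $x$ by $\rho$. If $b$ of the last $m$ steps are bad, Theorem 8 gives
$$\log|x_n|\ge\log(\nu/2)+a_*m-K_4(b+1), \tag{16}$$
where $K_4$ does not depend on $M$ or $p$.

Under our conditioning, the samples after the kick are independent and identically distributed. Extend them to a two-sided sequence of the same kind. Let $B_t$ indicate that sample $t$ is a reset or that none of the preceding $M-1$ samples is a reset. Every bad step after the kick has $B_t=1$. Choose $p$ and then $M$ so that
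$$\mathbb EB_t\le2p+(1-p)^{M-1}\le\frac{a_*}{2K_4}.$$

The maximal ergodic inequality states that a stationary nonnegative sequence satisfies
$$\mathbb P\Big(\sup_{m\ge1}\frac1m\sum_{i=1}^mB_{n-i}>s\Big)\le\frac{\mathbb EB_0}s .$$
Take $s=a_*/K_4$. With conditional probability at least $\frac12$, we have $K_4b\le a_*m$, whatever the value of $m$. Then (16) and tameness give $|y_n|\ge\nu e^{-K_4}/4$. The theorem follows with $c=H(\nu e^{-K_4}/4)/(2e)$. ∎

Theorems 12 and 13 prove the first two parts of Theorem 4. The third is proved in Appendix A.

## 6 Limits of Automated Stability Certificates

A *certifier* is an algorithm that receives rational $(A,B,C,\beta,\gamma)$ and may accept, reject or run forever. It is *sound* if it accepts only when $\epsilon_n\to0$. This covers a single SDP, a search through any computable hierarchy of Lyapunov functions and multipliers, and a search through all proofs in a sound, recursively axiomatized theory.

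**Theorem 14 (No Complete Certifier).** *Fix $d\ge2$. Every sound certifier fails to accept infinitely many stochastic Lur'e optimizers on $\mathbb R^d$ that have $\epsilon_n=O(1/n)$ and converge linearly with full gradients. In particular, none of the properties*
$$\epsilon_n=O(1/n),\qquad\epsilon_n=O(1/\sqrt n),\qquad\epsilon_n=o(1)$$
*is recursively enumerable.*

**Proof.** Suppose a sound certifier misses only finitely many such optimizers. Adding these to its accepted inputs keeps it sound. By Theorem 4, it then accepts the optimizer built from an instance exactly when that instance has no solution. Running it in parallel with a search for a solution decides Post's problem, a contradiction. An enumeration of any of the three properties would give a sound certifier that misses none of these optimizers. ∎

**Remark.** Uniform exponential contraction of all difference paths is recursively enumerable in fixed dimension. It holds exactly when some number of steps halves every difference, and for each number of steps this is decidable by Tarski's theorem. Uniform stability under sampling is therefore harder to certify than the contraction property used to establish it.

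## 7 Discussion

We have shown that the gap between stability certificates and actual uniform stability cannot be closed for stochastic Lur'e optimizers. Every sound procedure misses optimizers that have the $O(1/n)$ rate of SGD, even if it is asked only to establish $\epsilon_n\to0$ and is given a proof of linear convergence.

The result concerns general certification and does not limit the analysis of any particular method, such as NAG. Our optimizers distinguish one coordinate, and their memory and condition number grow with the instance. We do not settle the cases of rotation-invariant methods, bounded memory, a fixed condition number or $d=1$.

## Appendix A. Linear Convergence with Full Gradients

The argument uses the weighted off-by-one IQC of Lessard, Recht and Packard (2016).

**Proof of Theorem 4, part 3.** Let $f$ be $\beta$-smooth and $\gamma$-strongly convex, with minimizer $w^*$. Then $\phi=f-\frac\gamma2|\cdot|^2$ is convex and $1$-smooth, and $(u^*,r^*)=\nabla\phi(w^*)=-\gamma w^*$. By the definition of $\gamma$, the state with $x=-\alpha u^*/\eta$, constant history $u^*$ and $q=-r^*/\gamma$ is a fixed point that queries $w^*$. Subtracting it, we may assume that $w^*=0$, $\phi(0)=0$ and $\nabla\phi(0)=0$.

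Put $G_t=\nabla\phi(w_t)$, $P_t=w_t-G_t$ and $E_t=\phi(w_t)-\frac12|G_t|^2$. Convex $1$-smooth functions satisfy
$$\phi(w')\ge\phi(w)+\langle\nabla\phi(w),w'-w\rangle+\tfrac12|\nabla\phi(w')-\nabla\phi(w)|^2.$$
This gives $E_t\ge0$, $\langle G_t,P_t\rangle\ge0$ and $\langle G_t,P_t-P_{t-1}\rangle\ge E_t-E_{t-1}$. Hence
$$\sum_{t=1}^T\langle G_t,\rho P_{t-1}-P_t\rangle\le E_0\le K|\zeta_0|^2 . \tag{17}$$

The first coordinate contributes
$$\sum_{t=1}^Tu_t\Big(u_t+\rho^{1-g}u_{t-1}-\sum_k\theta(k)(u_{t-k}-\rho u_{t-k-1})\Big).$$
Up to initial terms bounded by $K|\zeta_0|^2$, this is a Toeplitz form in $u_1,\dots,u_T$ with symbol
$$Z(\vartheta)=1+\rho^{1-g}\cos\vartheta-\sum_k\theta(k)\big(\cos k\vartheta-\rho\cos(k+1)\vartheta\big).$$
Since $\sum_k(-1)^k\pi_0(k)=-29L/2$, we have $\sum_k(-1)^k\pi(k)\le-g^4$. The value of the symbol where $\cos\vartheta=-1$ is therefore
$$Z_*=1-\rho^{1-g}-(1+\rho)\sum_k(-1)^k\theta(k)\ge(g^4-2g)\eta-O(\eta^2)\ge\eta .$$
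The inequality $|\cos k\vartheta-(-1)^k|\le k^2(1+\cos\vartheta)$ gives
$$Z(\vartheta)\ge Z_*+(1-O(\eta))(1+\cos\vartheta)\ge\eta.$$
So the first coordinate contributes at least $\eta\sum_{t=1}^Tu_t^2-K|\zeta_0|^2$.

At step $t$, the other coordinates contribute
$$\beta\langle q_t-\beta q_{t+1},\rho q_t-q_{t+1}\rangle\ge\beta\gamma\eta|q_{t+1}|^2+\beta b\big(|q_{t+1}|^2-|q_t|^2\big),$$
where $b=\frac{1+\beta\rho}2-\rho\ge0$.

Thus (17) bounds $\sum u_t^2$ and $\sum|q_t|^2$ by $K|\zeta_0|^2$. Since $\rho<1$, it follows that $\sum_{t\ge0}|\zeta_t|^2\le K|\zeta_0|^2$ for every initial state. Applied from time $t$, this shows that the tail sums $\sum_{s\ge t}|\zeta_s|^2$ contract by a factor $1-1/K$ at every step. ∎
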